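# A Short Proof of Correctness for Causal Structure Learning with Streaming Features

Claude

*Autonomous unpublished manuscript*

## Abstract

FCI-SF, introduced by De Miguel, Bielza and Larrañaga, updates a causal graph as batches of features arrive and skips every independence test that involves only old features. Its main theorem states that, with an independence oracle, the output after each batch is the maximally informative partial ancestral graph of the observed features. The existing proof relies on two imported results about D-SEP sets. We give a proof in which these sets never appear. A two-case argument from the definitions shows that the ancestors of a nonadjacent pair within the algorithm's own search set separate that pair, and a short induction accounts for the skipped tests. As in the original proof, the unchanged orientation phase is covered by Zhang's theorem. We also show that two details of the pseudocode must be read as the original analysis reads them, since the theorem fails otherwise.

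**Keywords:** causal discovery, streaming features, maximal ancestral graphs, asymptotic consistency, fast causal inference (FCI)

## 1 Introduction

In many applications the variables describing a system become available gradually, a setting known as streaming features (SF). Latent confounding is intrinsic to this setting, because a common cause may be observed only after its effects. The FCI algorithm (Spirtes et al. 2000) handles such confounding through conditional independence (CI) tests, but it works on a fixed set of variables.

De Miguel et al. (2026) proposed an incremental version, FCI-SF. They showed that it is correct under a CI oracle (their Theorem 6 and Corollary 7) and hence asymptotically consistent (their Proposition 2). FCI-SF changes only the search for adjacencies, so the task is to prove that this search removes every false edge. Two restrictions stand in the way: conditioning sets are drawn only from the Possible-D-SEP sets, and each test must involve a new feature.

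This paper makes three contributions.

- We prove the *ancestral trimming property*, which exhibits a separating set inside Possible-D-SEP. The proof uses only definitions.
- We deduce correctness after every batch, and asymptotic consistency, under the original hypotheses. We use no lemma of De Miguel et al., no result on D-SEP sets, and no result on the adjacency search of FCI.
- We give counterexamples to two other readings of the pseudocode.

Section 2 discusses earlier proofs, and Sections 3 and 4 fix the framework and the algorithm. The whole proof is in Sections 5.1 and 5.2, and Section 6 concludes. The counterexamples, in Section 5.3 and Appendix A, are not needed for the proof.

## 2 Related Work

### 2.1 Correctness of the FCI Adjacency Search

The classical argument (Spirtes et al. 2000) introduces the set D-SEP$(X,Y)$ of vertices reached from $X$ by collider paths among the ancestors of $X$ and $Y$. A *separation theorem* shows that this set separates nonadjacent vertices. An *inclusion lemma* then places it inside Possible-D-SEP. The separation theorem also has versions that need no assumption on which endpoint is an ancestor of the other (Spirtes et al. 1999, Lemma 12; Maathuis and Colombo 2015, Lemma 4.1). Combining one of these with the inclusion lemma is the shortest earlier route that we know.

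Our argument reuses three known ideas.

- Connecting paths stay among the ancestors of their endpoints and of the conditioning set. Richardson and Spirtes (2002, Lemma 3.13 and Theorem 4.2) use this to relate separation to inducing paths.
- A true collider appears to FCI either as a collider or as a triangle. This is the idea behind Possible-D-SEP (Spirtes et al. 2000).
- A candidate set can be intersected with the ancestors of the pair (Tian et al. 1998; van der Zander et al. 2019, Lemma 1). Those results assume that the candidate set contains a separator, which is what must be proved here. Claassen et al. (2014, Section 2.1) apply the same device to the neighbors of one endpoint.

The simplification comes from applying the third idea directly to Possible-D-SEP. One short argument then replaces the auxiliary set and both results about it.

### 2.2 Correctness with SF

De Miguel et al. (2026) cite the separation theorem and refer to Spirtes et al. (2000) for the proof of the inclusion lemma. They combine the two over both endpoints, establish an independence preservation property, prove a one-batch update, and conclude by induction. Their text justifies the skipped tests on the ground that they were run earlier.

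We keep their induction over batches and their observation that old independences remain valid. Our argument does not need to know whether a skipped test was ever run. Table 1 compares the routes.

**Table 1:** How a separating set is found inside Possible-D-SEP. All routes share the background facts of Sections 3.2 and 3.3.

| Route | Auxiliary set | Ingredients |
|---|---|---|
| De Miguel et al. (2026) | D-SEP | Separation theorem, inclusion lemma, choice of endpoint |
| Via Maathuis and Colombo (2015) | D-SEP | Separation theorem, inclusion lemma |
| This paper | None | Proposition 1, proved from the definitions |

## 3 Formal Framework

We use the setting of De Miguel et al. (2026). Graphs are finite and simple, and causal graphs have directed ($\to$) and bidirected ($\leftrightarrow$) edges. The set $An(\mathbf S)$ of *ancestors* consists of $\mathbf S$ and all vertices with a directed path into $\mathbf S$.

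An inner vertex of a path is a *collider* if both of its edges on the path have an arrowhead at it, and a *non-collider* otherwise. A path between $X$ and $Y$ is *inducing* if every inner vertex is a collider in $An(\{X,Y\})$.

A graph is *ancestral* if it has no directed cycle and no bidirected edge joins a vertex to one of its ancestors. It is a *maximal ancestral graph* (MAG) if, in addition, no inducing path joins two nonadjacent vertices.

### 3.1 CI Models

A set $\mathbf S$ containing neither $X$ nor $Y$ *blocks* a path between them if the path has a non-collider in $\mathbf S$ or a collider outside $An(\mathbf S)$. It *m-separates* $X$ and $Y$ if it blocks all such paths. A single edge cannot be blocked, so m-separated vertices are nonadjacent.

Throughout, $P^*$ is a distribution over $V$ that is Markov and faithful to a MAG $\mathcal G^*$. That is, its CI statements are exactly the m-separations of $\mathcal G^*$.

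### 3.2 Graphical Equivalence Classes

MAGs with the same m-separations are *Markov equivalent*. The *maximally informative partial ancestral graph* (PAG) of a MAG $\mathcal M$ has the skeleton of $\mathcal M$. It displays each edge mark shared by the whole equivalence class and has a circle in every other position.

*Orienting unshielded triples* means the following. Whenever $U,C,U'$ is a path, $U$ and $U'$ are nonadjacent, and $C$ is not in their recorded separating set $\mathrm{Sep}[U,U']$, put arrowheads at $C$ on both edges.

**Orientation theorem** (Zhang 2008; see also Zhang 2007 for MAGs without undirected edges). *Take the skeleton of a MAG $\mathcal M$ with all marks circles, together with any m-separating set for each nonadjacent pair. Orienting unshielded triples and applying Zhang's rules R1–R10 exhaustively yields the maximally informative PAG of $\mathcal M$.*

This theorem takes the correct skeleton as a hypothesis and says nothing about finding it.

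### 3.3 Latent Projection

The features arrive in disjoint batches $\mathbf H_1,\dots,\mathbf H_k$ whose union is $V$. Put $\mathbf O_i=\mathbf H_1\cup\dots\cup\mathbf H_i$. The target after batch $i$ is the *latent projection* $\mathcal M_i$ of $\mathcal G^*$ onto $\mathbf O_i$ (Richardson and Spirtes 2002, Section 4). It is a MAG on $\mathbf O_i$ such that, for distinct $X,Y\in\mathbf O_i$ and $\mathbf S\subseteq\mathbf O_i\setminus\{X,Y\}$,

$$
\mathbf S\text{ m-separates }X\text{ and }Y\text{ in }\mathcal M_i
\iff X\perp_{P^*}Y\mid\mathbf S. \tag{1}
$$

Moreover, $\mathcal M_k=\mathcal G^*$.

## 4 The FCI-SF Algorithm

In a partially oriented graph, the Possible-D-SEP set $\mathrm{PDS}(X)$ consists of the vertices $W\ne X$ joined to $X$ by a path on which every three consecutive vertices form a collider or a triangle (Colombo et al. 2012, Definition 3.3). Our proof also holds for any definition that gives larger sets.

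Starting from the empty graph, FCI-SF processes batch $i$ as follows. Call a test of $X\perp Y\mid\mathbf S$ *new* if $\{X,Y\}\cup\mathbf S$ meets $\mathbf H_i$. Whenever a test reports independence, the edge between $X$ and $Y$ is deleted and $\mathbf S$ is stored as $\mathrm{Sep}[X,Y]=\mathrm{Sep}[Y,X]$.

- **Phase 1:** Keep the previous skeleton and separating sets, join each new feature to every other feature, and make all marks circles. For $\ell=0,1,\dots$, run the new tests of adjacent pairs given $\ell$ neighbors of one endpoint. Neighborhoods are updated between levels.
- **Phase 2:** Orient unshielded triples. Call the result $\mathcal Q_i$.
- **Phase 3:** For each $X$ and each current neighbor $Y$ of $X$, run the new tests with $\mathbf S\subseteq\mathrm{PDS}(X)\setminus\{Y\}$ until the edge is deleted or the tests are exhausted. Here $\mathrm{PDS}(X)$ is computed in $\mathcal Q_i$. Afterwards, reset all marks to circles.
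- **Phase 4:** Orient unshielded triples.
- **Phase 5:** Apply R1–R10 exhaustively.

This description settles two details of Algorithm 2 of De Miguel et al. (2026) in the way their own analysis does.

First, Phase 3 includes the full set $\mathrm{PDS}(X)\setminus\{Y\}$, as in their worked example and the proof of their Proposition 5. The exit condition printed in their line 16 has "$\le\ell$" where this requires "$<\ell$".

Second, their line 2 does not name the graph in which Possible-D-SEP is computed. We use the graph obtained after Phase 2, as their Proposition 3 and Corollary 4 do.

Section 5.3 and Appendix A show that the theorem is false with the printed exit condition, and also false if the sets are recomputed after deletions.

## 5 The Proposed Proof

Assume that tests are answered by an oracle for $P^*$. Each pair of features is joined when its later member arrives, and it loses its edge only when a true CI statement is stored for it. That statement concerns $P^*$ and does not depend on the batch. By (1), the following holds throughout batch $i$:

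> $(\ast)$ If $U$ and $U'$ are nonadjacent in the current graph, then $\mathrm{Sep}[U,U']$ m-separates them in $\mathcal M_i$. In particular, the current graph contains the skeleton of $\mathcal M_i$.

### 5.1 Separation by Ancestral Trimming

**Proposition 1** (Ancestral trimming property). *Let $X$ and $Y$ be nonadjacent in $\mathcal M_i$, and let $\mathbf A=An(\{X,Y\})$ in $\mathcal M_i$. Then*

$$
\mathbf S=\big(\mathrm{PDS}(X)\cap\mathbf A\big)\setminus\{Y\}
$$

*m-separates $X$ and $Y$ in $\mathcal M_i$.*

*Proof.* Let $\pi$ be a path from $X$ to $Y$ in $\mathcal M_i$.

*Case 1: $\pi$ leaves $\mathbf A$.* Among its vertices outside $\mathbf A$, let $C$ be last in a topological order of the directed edges. Any child of $C$ is also outside $\mathbf A$ and comes later, so $C$ has no child on $\pi$. Hence $C$ is a collider on $\pi$. Since $An(\mathbf S)\subseteq\mathbf A$, the path is blocked.

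*Case 2: $\pi$ stays in $\mathbf A$.* By maximality $\pi$ is not inducing, so it has a non-collider. Let $W$ be the first one. By $(\ast)$, the segment of $\pi$ from $X$ to $W$ is a path in $\mathcal Q_i$. Take consecutive vertices $U,C,U'$ of this segment, so that $C$ is a collider in $\mathcal M_i$. If $U$ and $U'$ are adjacent in $\mathcal Q_i$, the triple is a triangle. Otherwise $\mathrm{Sep}[U,U']$ blocks the path $U,C,U'$ by $(\ast)$, so it omits $C$, and Phase 2 marks the triple as a collider. Thus $W\in\mathrm{PDS}(X)$. The non-collider $W$ therefore lies in $\mathbf S$, and the path is blocked. ∎

### 5.2 Correctness of the FCI-SF Algorithm

The next statement contains Theorem 6 and Corollary 7 of De Miguel et al. (2026).

**Theorem 2.** *Let $P^*$ be Markov and faithful to a MAG $\mathcal G^*$, and run FCI-SF with a CI oracle on any partition $\mathbf H_1,\dots,\mathbf H_k$ of the features. For every $i$, the output after batch $i$ is the maximally informative PAG of $\mathcal M_i$. In particular, the final output is the maximally informative PAG of $\mathcal G^*$.*

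*Proof.* We show by induction on $i$ that Phase 3 ends with the skeleton of $\mathcal M_i$. By $(\ast)$, no edge of $\mathcal M_i$ is missing. Let $X$ and $Y$ be nonadjacent in $\mathcal M_i$. Proposition 1 and (1) give a set $\mathbf S\subseteq\mathrm{PDS}(X)\setminus\{Y\}$ with $X\perp_{P^*}Y\mid\mathbf S$.

If this test is new, as it always is for $i=1$, then Phase 3 runs it and deletes the edge, unless the edge is already gone.

If it is not new, then $\{X,Y\}\cup\mathbf S\subseteq\mathbf O_{i-1}$, so $X$ and $Y$ are nonadjacent in $\mathcal M_{i-1}$ by (1). By induction their edge was absent after batch $i-1$, and it is never restored.

The skeleton is therefore correct, and the stored sets are m-separating by $(\ast)$. By the orientation theorem, Phases 4 and 5 return the required PAG. ∎

Call a CI test *consistent* if, for each fixed query, its probability of a wrong answer tends to zero as the sample size grows. We recover Proposition 2 of De Miguel et al. (2026).

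**Corollary 3.** *If the oracle in Theorem 2 is replaced by a consistent CI test, then with probability tending to one the outputs after all $k$ batches are correct.*

*Proof.* There are finitely many queries $(X,Y,\mathbf S)$ over $V$. By the union bound, the test answers all of them correctly with probability tending to one. On that event the run is an oracle run, and Theorem 2 applies. ∎

### 5.3 Example of the Argument

Let $\mathcal G^*$ consist of the path $X\leftrightarrow U\leftarrow Z\to W\leftrightarrow Y$ and the edges $U\to Y$ and $W\to X$. A set separating $X$ and $Y$ must contain $U$ to block $X\leftrightarrow U\to Y$, and $W$ to block $X\leftarrow W\leftrightarrow Y$. It must then contain $Z$ to block the long path.

Let $\mathbf H_1=\{X,Y,U,W\}$ and $\mathbf H_2=\{Z\}$. The first batch yields a complete graph. When $Z$ arrives, Phase 1 separates $U,W$ by $\{Z\}$, separates $X,Z$ by $\{W\}$, and separates $Y,Z$ by $\{U\}$. From then on $Z$ is a neighbor of neither $X$ nor $Y$, so the false edge between them survives Phase 1.

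Phase 2 marks $X,U,Z$ as a collider, which puts $Z$ in $\mathrm{PDS}(X)$. Proposition 1 gives $\mathbf S=\{U,W,Z\}$. This test is new, and Phase 3 deletes the edge.

Here the only separating set is the whole of $\mathrm{PDS}(X)\setminus\{Y\}=\mathrm{PDS}(Y)\setminus\{X\}$. With the exit condition "$\le\ell$", the search would stop after the sets of size two and keep the false edge.

## 6 Conclusion

The correctness of the FCI-SF adjacency search rests on one explicit separating set: the ancestors of the pair inside Possible-D-SEP. If the corresponding test involves a new feature, Phase 3 reaches it unless the edge is already gone. If it does not, the edge was removed in an earlier batch. Taking a single batch gives an equally short proof for the adjacency search of ordinary FCI.

## Appendix A Recomputing Possible-D-SEP

Colombo and Maathuis (2014) fix the Possible-D-SEP sets before any deletion in order to remove order dependence. The following example shows that this choice matters even under an oracle.

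**Proposition 4.** *Suppose that Phase 3 computes $\mathrm{PDS}(X)$ when $X$ is visited, using the current graph with its Phase 2 marks. Then there are a MAG and a visiting order for which a single batch leaves a false edge.*

*Proof.* Take two chains $A_1\to\dots\to A_6$ and $B_1\to\dots\to B_6$ and the edge $A_3\leftrightarrow B_3$. Add the edges

$$
A_1\to B_3,\qquad A_2\leftrightarrow B_6,\qquad A_4\leftrightarrow B_6,
$$

and their mirror images under the exchange of $A$ and $B$. The ancestors of $A_j$ are $A_1,\dots,A_j$, together with $B_1$ when $j\ge3$, so the graph is ancestral. Call the pairs $\{A_3,B_6\}$, $\{B_3,A_6\}$ and $\{A_6,B_6\}$ *exceptional*.

*Maximality.* Every other nonadjacent pair has a member whose only neighbors among the ancestors of the pair are its parents. If one member descends from the other, take the descendant. Otherwise take a member whose index is neither 3 nor 6. Such a pair has no inducing path.

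The only paths from $B_6$ that have inner vertices, all of them colliders, are $B_6\leftrightarrow A_2\leftarrow A_1$ and $B_6\leftrightarrow A_4\leftarrow A_3$. Neither is inducing. The same holds for $A_6$ by symmetry, so the graph is a MAG.

*Phase 1.* A nonexceptional nonadjacent pair is separated by the parents of the member chosen above. Indeed, paths leaving the ancestors of the pair are blocked as in Case 1 of Proposition 1, and the others are blocked at the vertex next to that member. No vertex has more than two parents, so all these false edges are gone after level 2.

A separator of $A_3$ and $B_6$ must contain $A_2$, must meet $\{B_3,B_4,B_5\}$, and must then contain $A_1$. This follows, in that order, from the paths

$$
\begin{gathered}
A_3\leftarrow A_2\leftrightarrow B_6,\\
A_3\leftrightarrow B_3\to B_4\to B_5\to B_6,\\
A_3\leftrightarrow B_3\leftarrow A_1\to A_2\leftrightarrow B_6.
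\end{gathered}
$$

A separator of $A_6$ and $B_6$ must meet $\{A_4,A_5\}$ to block $B_6\leftrightarrow A_4\to A_5\to A_6$, and likewise must meet $\{B_4,B_5\}$. It must then meet both $\{A_3,B_3\}$ and $\{A_1,B_3\}$, because of the paths

$$
\begin{gathered}
B_6\leftrightarrow A_4\leftarrow A_3\leftrightarrow B_3\to B_4\leftrightarrow A_6,\\
B_6\leftrightarrow A_2\leftarrow A_1\to B_3\to B_4\leftrightarrow A_6.
\end{gathered}
$$

All these separators have at least three elements. After level 2, however, $A_1$ is adjacent to neither $A_3$ nor $B_6$, and $B_3$ is not adjacent to $B_6$. By symmetry, the false edges that survive Phase 1 are exactly the three exceptional ones.

*Phase 2.* The true neighbors of $A_3$ other than $B_3$ are $A_2$, $B_1$ and $A_4$. None lies on a false edge, so an unshielded triple centered at one of them is oriented only if it is a true collider. The only true collider centered at one of them with $A_3$ as an end is $A_3\to A_4\leftrightarrow B_6$, and a false edge shields it. Hence none of these three vertices receives an arrowhead on its edge to $A_3$. The mirror statement holds for $B_3$.

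*Phase 3.* Visit $A_3$ first and $B_3$ second. By Proposition 1, the edge between $A_3$ and $B_6$ is deleted. So is the edge between $B_3$ and $A_6$, because the proof of Proposition 1 uses only the part of the Phase 2 graph on $An(\{B_3,A_6\})$, and this set excludes $B_6$.

The remaining graph has no triangle. On any path from $A_6$ or $B_6$ into $\{A_3,B_3\}$, the vertex preceding the first entry is an inner vertex that is not marked as a collider. Therefore neither $\mathrm{PDS}(A_6)$ nor $\mathrm{PDS}(B_6)$ meets $\{A_3,B_3\}$. Every separator of $A_6$ and $B_6$ meets this set, so their false edge survives. ∎
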